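# WELFARE-OPTIMAL EQUILIBRIA OF ROBUST AVERAGE-REWARD MARKOV GAMES: POLYNOMIAL, EXPONENTIAL, OR UNLEARNABLE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A bound $H$ on the optimal-response bias span makes some stationary Nash equilibrium of a robust average-reward Markov game learnable from polynomially many samples. We ask whether it also lets one learn an $\varepsilon$-equilibrium whose welfare is within $\varepsilon$ of the best exact equilibrium. When player $i$ has total-variation radius $\sigma_i$, there are three regimes. If every radius is positive, however small, $\widetilde O(S^2A_\times H/\varepsilon^2)$ samples suffice, where $S$ and $A_\times$ count states and joint actions. If some radius is zero and $H\max_i\sigma_i\gtrsim\varepsilon$, no learner succeeds, even on two states. If some radius is zero and $H\max_i\sigma_i\lesssim\varepsilon$, then $S^2(H/\varepsilon)^{O(J)}$ samples suffice, where $J=\min\{S,H/\varepsilon\}$. Exponential growth is unavoidable for ordinary Markov games: with two actions per player, every adaptive learner needs $2^{\Omega(J)}$ samples for two players and $(H/\varepsilon)^{\Omega(J)}$ samples for three.

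## 1 INTRODUCTION

A Markov game can have many stationary equilibria with very different long-run payoffs. A designer who recommends a profile therefore cares which one is learned. For a single agent the issue disappears, since an equilibrium is an optimal policy, and the optimal bias span governs its sample cost (Zurek & Chen, 2024; Yang et al., 2026).

Anonymous (2026) extends span-based analysis to distributionally robust games through the uniform optimal-response span $H_{\rm R}$. If $H_{\rm R}\le H$, a stationary equilibrium exists, and an approximate one can be learned from $\widetilde O(S^2A_\times(H+\sigma H^2)/\varepsilon^2)$ samples when the radii are at most $\sigma$. That guarantee says nothing about welfare. Moreover, $H_{\rm R}$ controls the bias of *Bellman-optimal* responses, whereas an equilibrium strategy may behave very badly on transient states. This leads to our question: *does the optimal-response span also control the cost of learning a good equilibrium?*

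The answer depends on which players are ambiguity averse. We make three contributions.

**Positive radii give polynomial cost.** For a player with positive radius, the bias span of every exact equilibrium is at most $H_{\rm R}$. If all radii are positive, a near-best equilibrium can therefore be learned within the sample bound above (Theorem 4.1).

**A learnability threshold.** If some player has radius zero, the problem is learnable when $H\max_i\sigma_i\le\varepsilon/8$ (Theorem 4.2). With $n$ players it is unlearnable when $H\max_i\sigma_i>2n\varepsilon$ (Theorem 4.3). The positive half relies on maximizing welfare: the *worst* equilibrium is unlearnable even without ambiguity (Proposition 4.4).

**The exponential rate.** Without ambiguity the cost is exponential in $\min\{S,H/\varepsilon\}$, already for two players and $H=1$ (Theorem 5.1). For three players we determine the exponent up to a constant factor (Theorem 5.2).

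## 2 PROBLEM FORMULATION AND PRELIMINARIES

**Games and ambiguity.** There are $n\ge2$ players, each with at least two actions, and known rewards $r_i(s,\boldsymbol a)\in[0,1]$. The nominal kernel $P^0$ is unknown, and its rows have at most $d\le S$ successors. Player $i$ has a known radius $\sigma_i\in[0,1/2]$. Nature may replace each row, separately for each player, by any distribution within that total-variation (TV) distance. Write
$$\phi_{p,\sigma}(v)=\min_{\mathrm{TV}(q,p)\le\sigma}q^\top v,\qquad \mathrm{sp}(v)=\max v-\min v .$$

**Robust gains.** For a stationary product profile $\pi$, let $g_i^\pi(s)$ be player $i$'s long-run average reward from $s$, minimized over admissible stationary kernels. For stationary opponents $\theta$, put $\rho_i^\star(\theta,s)=\sup_{\mu}g_i^{(\mu,\theta)}(s)$, with $\mu$ stationary. The Nash gap is
$$\mathrm{Gap}(\pi)=\max_{i,s}\,[\rho_i^\star(\pi_{-i},s)-g_i^\pi(s)].$$
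An $\varepsilon$-equilibrium has gap at most $\varepsilon$.

**Bellman operators and span.** Define
$$(F_i^\pi v)(s)=\sum_{\boldsymbol a}\pi(\boldsymbol a\mid s)\big[r_i(s,\boldsymbol a)+\phi_{P^0_{s,\boldsymbol a},\sigma_i}(v)\big],\qquad T_i^\theta v=\max_\mu F_i^{(\mu,\theta)}v .$$
Scalars added to vectors act coordinatewise. Throughout we assume $H_{\rm R}\le H$ for a known $H\ge1$. This means that for every $i$ and $\theta$, the equation $\rho+h=T_i^\theta h$ has a solution with $\mathrm{sp}(h)\le H$. Then $\rho_i^\star(\theta,s)=\rho$ for all $s$, and we write $\rho_i^\star(\theta)$.

**The learning objective.** Put
$$u_i(\pi)=\min_s g_i^\pi(s),\qquad W(\pi)=\frac1n\sum_iu_i(\pi),\qquad W^\star=\sup\{W(\pi):\mathrm{Gap}(\pi)=0\}.$$
For $0<\varepsilon\le1$, a profile is **$\varepsilon$-good** if $\mathrm{Gap}(\pi)\le\varepsilon$ and $W(\pi)\ge W^\star-\varepsilon$.

A learner adaptively requests independent samples from nominal rows and must return an $\varepsilon$-good profile with probability at least $3/4$. Computation is unrestricted. Let $N^\star$ be the minimax expected number of samples over games with at most $S$ states, the given action sets and radii, and $H_{\rm R}\le H$. Set $J=\min\{S,H/\varepsilon\}$.

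## 3 SPAN CERTIFICATES AND A MODEL-BASED LEARNER

Both upper bounds use one learner, which searches for profiles whose payoffs have witnesses of bounded span.

**Definition 3.1 (Certificate).** *Fix budgets $K_i\ge1$. A certificate at a nominal kernel $P$ is a pair $(\pi,\lambda)$, with $\lambda\in\mathbb R^n$, such that in the game centered at $P$, for every $i$:*

1. *$F_i^\pi w_i\ge w_i+\lambda_i$ for some $w_i$ with $\mathrm{sp}(w_i)\le K_i$;*
2. *$\rho_i^\star(\pi_{-i},s)\le\lambda_i+\varepsilon/4$ for every $s$.*

*Its value is $\frac1n\sum_i\lambda_i$.*

The learner samples every row equally often and forms a Hellinger confidence set. It returns the profile of a certificate whose value is nearly maximal over that set.

**Theorem 3.2.** *Suppose every response problem of player $i$ has a bias of span at most $K_i$, and that certificates exist at $P^0$. Let $\Lambda$ be the supremum of their values, and let $\bar K=\max_i(K_i+\sigma_iK_i^2)$. With*
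$$O\big(SA_\times(d+\log(SA_\times))\,\bar K/\varepsilon^2\big)$$
*samples, the output satisfies $\mathrm{Gap}(\widehat\pi)\le\varepsilon/2$ and $W(\widehat\pi)\ge\Lambda-\varepsilon/4$ with probability at least $3/4$.*

The proof is in Appendix B. It remains to find budgets for which $\Lambda$ is close to $W^\star$.

## 4 WHEN IS A GOOD EQUILIBRIUM LEARNABLE?

**All radii positive.** Nature can then send each player to that player's worst state, so long and costly transients cannot be ignored.

**Theorem 4.1.** *If every $\sigma_i>0$, then $N^\star=O\big(SA_\times(d+\log(SA_\times))H/\varepsilon^2\big)$, with a constant independent of the radii.*

Ambiguity helps here by changing the benchmark: profiles with very large bias span stop being exact equilibria.

**A zero radius.** An equilibrium can now have arbitrarily large bias span. If the other radii are small, it can still be replaced by a profile of controlled span.

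**Theorem 4.2.** *If $H\max_i\sigma_i\le\varepsilon/8$, then $N^\star\le S^2(2H/\varepsilon)^{CJ}$, where $C$ depends only on $n$ and $A_\times$.*

*Proof sketch.* Take a recurrent class of a given equilibrium. If it can be reached from everywhere in $O(H/\varepsilon)$ steps, small trembles outside it bound the return time and nearly preserve incentives. Otherwise we splice the equilibrium on that class with arbitrary behavior elsewhere. The span bound for the spliced opponents shows that *every* equilibrium is nearly as good for every player. □

The condition on the radii has the right order.

**Theorem 4.3.** *Suppose $\min_i\sigma_i=0$ and $\min\{1,H\max_i\sigma_i\}>2n\varepsilon$. Then no learner succeeds on all two-state games with $H_{\rm R}\le H$, even if its sample count may depend arbitrarily on the game.*

**The worst equilibrium.** Call a profile $\varepsilon$-worst if it is an $\varepsilon$-equilibrium whose welfare exceeds the infimum over exact equilibria by at most $\varepsilon$.

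**Proposition 4.4.** *If all radii are positive, an $\varepsilon$-worst profile is learnable at the rate of Theorem 4.1. If all radii vanish and $\varepsilon<1/10$, it is unlearnable in two-player, two-state common-reward games with $H_{\rm R}=1$.*

Appendix C proves these four statements.

## 5 LOWER BOUNDS AND TIGHTNESS

In this section all radii are zero and each player has two actions. The constants $c,\varepsilon_0>0$ are universal, and we assume $S\ge14$, $H\ge1$ and $\varepsilon\le\varepsilon_0$.

**Theorem 5.1 (Two players).** *For $n=2$, $N^\star\ge\frac18\,2^{cJ}$.*

In the construction, cooperation at a root state is sustained by a chain of punishment states. Either player can climb the chain alone, which keeps $H_{\rm R}$ small. Climbing also relieves the opponent, so in a good equilibrium the players rarely climb, and the return time is exponential. The learner must then detect an exponentially small leak from the root.

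**Theorem 5.2 (Three players).** *For $n=3$,*
$$\tfrac18\,(H/\varepsilon)^{cJ}\le N^\star\le S^2(2H/\varepsilon)^{CJ}.$$

The third player finances a large bonus for simultaneous climbing. This forces the climbing probabilities down to order $\varepsilon/H$, which is the size of the trembles used for Theorem 4.2. Both constructions are in Appendix D.

## 6 CONCLUSION

Under the same span bound, a welfare-optimal equilibrium can be polynomially learnable, exponentially hard, or unlearnable. Two gaps remain in the middle regime. For two players, the upper and lower exponents differ by a factor $\log(H/\varepsilon)$. When zero and small positive radii are mixed, we prove only the upper bound.

## REFERENCES

R. Agrawal. Finite-sample concentration of the multinomial in relative entropy. *IEEE Transactions on Information Theory*, 2020.

Anonymous. Span-based analysis of distributionally robust average-reward Markov games. Submission to ICLR 2027, 2026.

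M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 2013.

Y. Bai, C. Jin, H. Wang, and C. Xiong. Sample-efficient learning of Stackelberg equilibria in general-sum games. *NeurIPS*, 2021.

P. Bartlett and A. Tewari. REGAL: a regularization based algorithm for reinforcement learning in weakly communicating MDPs. *UAI*, 2009.

I. Gilboa and E. Zemel. Nash and correlated equilibria: some complexity considerations. *Games and Economic Behavior*, 1989.

E. Hazan and R. Krauthgamer. How hard is it to approximate the best Nash equilibrium? *SIAM Journal on Computing*, 2011.

A. Y. He and D. Parker. Robust PAC learning of concurrent stochastic games. arXiv:2609.04189, 2026.

S. Koenig and R. Simmons. Complexity analysis of real-time reinforcement learning. *AAAI*, 1993.

M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

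Z. Roch and Y. Wang. Distributionally robust Markov games with average reward. *ICML*, 2026.

R. Selten. Reexamination of the perfectness concept for equilibrium points in extensive games. *International Journal of Game Theory*, 1975.

A. Tuynman, R. Degenne, and E. Kaufmann. Finding good policies in average-reward Markov decision processes without prior knowledge. *NeurIPS*, 2024.

Y. Yang, Y. Chen, and Y. Chi. Robust average-reward Markov decision processes: minimax-optimal learning via plug-in reductions. arXiv:2608.06545, 2026.

M. Zurek and Y. Chen. Span-based optimal sample complexity for weakly communicating and general average reward MDPs. *NeurIPS*, 2024.

## APPENDIX ORGANIZATION

| Appendix | Content | Section |
|---|---|---|
| A | Related work | 1 |
| B | Cited facts and the certificate learner | 3 |
| C | Learnability and impossibility | 4 |
| D | Exponential lower bounds | 5 |

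## A RELATED WORK

**Average-reward games and control.** Roch & Wang (2026) introduce the robust average-reward game. Anonymous (2026) introduces $H_{\rm R}$ and supplies the facts listed in Appendix B.1. Its lower bounds are polynomial and impose no welfare requirement. For one agent, Yang et al. (2026) show that comparing $\varepsilon$ with radius times span separates two polynomial rates. Here the analogous comparison separates finite from infinite sample complexity.

**Selecting an equilibrium.** Gilboa & Zemel (1989) and Hazan & Krauthgamer (2011) study the computational cost of good equilibria. Our objective is the usual two-sided relaxation from that literature. Bai et al. (2021) identify a statistical obstruction for exact Stackelberg values caused by ties in best responses. The closest learning result is by He & Parker (2026), who learn near-welfare-optimal approximate equilibria for finite-horizon and reachability objectives. They assume known transition supports and a reachability condition. We treat average reward with unknown supports, assuming only the span bound.

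**Borrowed techniques.** Optimism under a span constraint follows Bartlett & Tewari (2009). Telescoping Bellman variances follows Azar et al. (2013) and Zurek & Chen (2024). The clipping and variance comparison for TV balls are as in Anonymous (2026). Trembles go back to Selten (1975). Reset chains are standard hard instances for exploration (Koenig & Simmons, 1993), and undetectable transitions are a known obstruction in average-reward learning (Tuynman et al., 2024). In our chains a generative model removes the exploration problem, and it is the equilibrium constraints that force slow passage.

## B CITED FACTS AND THE CERTIFICATE LEARNER

### B.1 Cited facts

Facts F1–F3 are from Anonymous (2026).

**F1** (Lemma C.5). If $F_i^\pi w\ge w+\lambda$, then $g_i^\pi\ge\lambda$. The same holds with both inequalities reversed. Consequently, $T_i^\theta w\ge w+\lambda$ implies $\rho_i^\star(\theta,\cdot)\ge\lambda$, and likewise with $\le$.

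**F2** (Theorem D.4, equations (27)–(28)). If $H_{\rm R}\le H$, there are an equilibrium $\pi^\circ$ and vectors $w_i$ of span at most $2H$ with $F_i^{\pi^\circ}w_i=w_i+\rho_i^\star(\pi^\circ_{-i})$.

**F3** (Lemmas F.28 and G.4). With $m=\min v$,
$$\phi_{p,\sigma}(v)=\sigma m+\min_{0\le z\le p,\ \mathbf 1^\top z=1-\sigma}z^\top v=m+\max_{0\le t\le\mathrm{sp}(v)}\{p^\top((v-m)\wedge t)-\sigma t\}.$$

**F4** (Agrawal, 2020, Theorem I.3). If $\widehat p$ is the empirical law of $N$ samples from $p$, and $p$ has at most $d$ atoms, then $\mathbb E\exp(\frac N2\mathrm{KL}(\widehat p\|p))\le2^{d-1}$.

**F5** (Puterman, 1994, Chapters 8–9). A finite weakly communicating MDP has a constant-gain Bellman solution.

### B.2 Stability of a payoff witness

Write $\mathsf D(p,p')=\sum_s(\sqrt{p(s)}-\sqrt{p'(s)})^2$. Recall that $\sqrt{\mathsf D}$ is a metric and $\mathsf D\le\mathrm{KL}$.

**Lemma B.1.** *Let corresponding rows of $P$ and $P'$ satisfy $\mathsf D\le\xi$. Suppose $F_i^\pi w\ge w+\lambda$ at center $P$, where $\mathrm{sp}(w)\le K$. If $\zeta:=\xi(K+\sigma_iK^2)\le1/100$, then $u_i(\pi)\ge\lambda-6\sqrt\zeta$ at center $P'$.*

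*Proof.* The claim is trivial for $\lambda<0$, so assume $\lambda\ge0$. Normalize $0\le w\le K$ and write $\sigma=\sigma_i$.

For corresponding rows $p,p'$ we have
$$p-p'=2\sqrt{p'}(\sqrt p-\sqrt{p'})+(\sqrt p-\sqrt{p'})^2 .$$
Centering $v$ at $p'^\top v$ and applying Cauchy–Schwarz gives
$$|(p-p')^\top v|\le2\sqrt{\xi\,\mathrm{Var}_{p'}(v)}+\xi\,\mathrm{sp}(v).$$
Clipping increases neither variance nor span. By F3, this bound with $v=w$ therefore also holds for $|\phi_{p,\sigma}(w)-\phi_{p',\sigma}(w)|$. If $\mathrm{TV}(q,p')\le\sigma$, then
$$\mathrm{Var}_{p'}(w)\le p'^\top(w-q^\top w)^2\le\mathrm{Var}_q(w)+\sigma K^2 .$$

Fix any admissible kernel at center $P'$. Let $Q$ and $r$ be the transition matrix and reward vector it induces with $\pi$. Averaging over actions, Jensen's inequality and the law of total variance give
$$r+Qw\ge w+\lambda-e,\qquad e:=2\sqrt{\xi\,\mathrm{Var}_Q(w)}+2K\sqrt{\xi\sigma}+\xi K,$$
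where $\mathrm{Var}_Q(w)=Qw^2-(Qw)^2$.

Let $\nu$ be invariant for $Q$ and put $\bar e=\nu^\top e$. Then $\nu^\top r\ge\lambda-\bar e$. Since $w-Qw\le1+e$,
$$\nu^\top\mathrm{Var}_Q(w)=\nu^\top\big(w^2-(Qw)^2\big)\le2K(1+\bar e).$$
Hence $\bar e\le2\sqrt{2\zeta}\,(1+\bar e/2)+2\sqrt\zeta+\zeta$. As $\sqrt\zeta\le1/10$, this gives $\bar e\le6\sqrt\zeta$. The gain from any initial state equals $\nu^\top r$ for some invariant $\nu$, which proves the claim. □

### B.3 Proof of Theorem 3.2

Set $\xi=\varepsilon^2/(48^2\bar K)$. Draw $N=\lceil8(d+\log(4SA_\times))/\xi\rceil$ samples from each row. Let $\mathcal C$ consist of the kernels whose rows all satisfy $\mathsf D(P_{s,\boldsymbol a},\widehat P_{s,\boldsymbol a})\le\xi/4$. By F4, Markov's inequality and a union bound, $P^0\in\mathcal C$ with probability at least $3/4$. Work on this event.

Choose a kernel $P\in\mathcal C$ and a certificate $(\widehat\pi,\lambda)$ at $P$ whose value is within $\varepsilon/8$ of the supremum over all such choices. Its value is at least $\Lambda-\varepsilon/8$. There are finitely many empirical kernels, so the choice is measurable.

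Rows of $P$ and $P^0$ satisfy $\mathsf D\le\xi$. Lemma B.1 gives, in the true game,
$$u_i(\widehat\pi)\ge\lambda_i-\varepsilon/8. \tag{1}$$

Let $h$ be a true bias against $\widehat\pi_{-i}$ with span at most $K_i$, and let $\mu$ be greedy for $h$. Apply Lemma B.1 to $(\mu,\widehat\pi_{-i})$, now from $P^0$ to $P$. At center $P$, this response earns at least the true $\rho_i^\star(\widehat\pi_{-i})$ minus $\varepsilon/8$. The second certificate condition then yields
$$\rho_i^\star(\widehat\pi_{-i})\le\lambda_i+3\varepsilon/8. \tag{2}$$
Inequalities (1) and (2) prove both assertions. □

## C LEARNABILITY AND IMPOSSIBILITY

### C.1 Positive radii

**Lemma C.1.** *Let $\sigma_i>0$, and let $R_i$ be the range of $r_i$.*

1. *Every response problem of player $i$ has a Bellman solution, and every solution has span at most $R_i/\sigma_i$.*
2. *Let $\pi$ be an exact equilibrium and $(\rho,h)$ a Bellman solution against $\pi_{-i}$. Then $F_i^\pi w=w+\rho$ for some $w$ with $\mathrm{sp}(w)\le\mathrm{sp}(h)$.*

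*Proof.* By F3, both $T_i^\theta$ and $F_i^\pi$ have the form $v\mapsto\sigma_i\min v+Gv$. Here $G$ is monotone and $G(v+t)=Gv+(1-\sigma_i)t$ for scalars $t$. Thus $G$ is a contraction. Its fixed point $v$ solves the corresponding constant-gain equation with gain $\sigma_i\min v$.

For any solution with $\min h=0$, we have $\rho\ge\min r_i$ and $\rho+\max h\le\max r_i+(1-\sigma_i)\max h$. This proves part 1.

For part 2, let $G$ correspond to $F_i^\pi$, and let $w$ solve its constant-gain equation. By F1 and exactness of the equilibrium, the gain is $\rho$. Normalize $\min w=\min h=0$. Then $Gw=w+\rho$ and $Gh\le h+\rho$. With $M=\max(w-h)$,
$$w+\rho=Gw\le G(h+M)\le h+\rho+(1-\sigma_i)M .$$
So $M\le(1-\sigma_i)M$, which forces $M\le0$. Therefore $0\le w\le h$. □

*Proof of Theorem 4.1.* Take $K_i=\min\{H,1/\sigma_i\}$, so that $\bar K\le2H$. By Lemma C.1, every exact equilibrium, with its gains as levels, is a certificate. Hence $\Lambda\ge W^\star$, and Theorem 3.2 applies. □

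### C.2 Proof of Theorem 4.2

Define
$$\alpha=\frac\varepsilon8,\quad L=\Big\lceil\frac{4H}\alpha\Big\rceil,\quad \delta=\frac{\alpha}{2nH},\quad \kappa=\frac{\delta^n}{A_\times},\quad \beta=\Big(\frac{\kappa\alpha}{4L^2}\Big)^{\min\{S,L\}}.$$
Take $K_i=2H$ if $\sigma_i>0$, and $K_i=H+2HL/\beta$ if $\sigma_i=0$. Then $\bar K\le(2H/\varepsilon)^{O(J)}$.

Fix an exact equilibrium $\pi^*$ with gains $\rho_i$. By Theorem 3.2, it suffices to construct a certificate with $\lambda_i\ge\rho_i-3\alpha$ for all $i$.

Let $\mathcal R$ be a closed recurrent class of the nominal chain under $\pi^*$. Let $p(s)$ be the largest nominal probability, over all joint-action strategies, of visiting $\mathcal R$ from $s$ within $L$ steps.

**Case 1: $p(s)\ge\alpha/2$ for every $s$.** Let $\pi$ equal $\pi^*$ on $\mathcal R$. Elsewhere, each player follows $\pi^*$ with probability $1-\delta$ and acts uniformly otherwise. Every joint action outside $\mathcal R$ then has probability at least $\kappa$.

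*Step 1: bound the hitting time.* We claim that from every state, $\pi$ visits $\mathcal R$ within $L$ steps with nominal probability at least $\beta$.

If $L\le S$, take a deterministic strategy attaining $p(s)$. Each of its successful trajectories retains at least a $\kappa^L$ fraction of its probability under $\pi$. The hitting probability is thus at least $\kappa^L\alpha/2\ge\beta$.

If $S<L$, call a transition light when its probability is below $\alpha/(4L^2)$. Any strategy uses a light transition within $L$ steps with probability at most $\alpha/4$. Some path to $\mathcal R$ therefore uses none. After erasing loops it has length at most $S$, so $\pi$ follows it with probability at least $\beta$.

Consequently, the expected nominal hitting time $t(s)$ of $\mathcal R$ under $\pi$ is at most $L/\beta$.

*Step 2: control deviations.* Let $h_i$ be a bias against $\pi^*_{-i}$ of span at most $H$. Trembling changes each action law by at most $n\delta$ in TV. For a vector of span at most $H$, the bracket defining $F_i^\pi$ varies over actions by at most $1+H\le2H$. The operators therefore change by at most $2Hn\delta=\alpha$ on such vectors. F1 gives $\rho_i^\star(\pi_{-i})\le\rho_i+\alpha$.

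*Step 3: construct the witnesses.* If $\sigma_i>0$, take $w_i$ from Lemma C.1 applied to $\pi^*$ and $h_i$. By Step 2, $F_i^\pi w_i\ge w_i+\rho_i-\alpha$.

If $\sigma_i=0$, take $w_i=h_i-2Ht$, which has span at most $K_i$. The vector $\rho_i+h_i-F_i^{\pi^*}h_i$ is nonnegative. It has mean zero under the invariant law of $\mathcal R$, so it vanishes on $\mathcal R$. Since $\mathcal R$ is closed and $t=0$ there, $F_i^\pi w_i=w_i+\rho_i$ on $\mathcal R$. Outside $\mathcal R$, the expected one-step change of $t$ is $-1$, so
$$F_i^\pi w_i-w_i\ge-H+2H\ge\rho_i .$$
Thus $\pi$, with levels $\lambda_i=\rho_i-\alpha$, is a certificate.

**Case 2: $p(s_0)<\alpha/2$ for some $s_0$.** We show that
$$\rho_i^\star(\theta)\ge\rho_i-3\alpha\qquad\text{for every $i$ and every stationary $\theta$.}\tag{3}$$
The equilibrium of F2 is then the required certificate.

Let $U^\theta$ be player $i$'s response operator with radius zero. Let $V^\theta=(U^\theta)^L0$ be its optimal $L$-step value. A robust bias $h$ of span at most $H$ satisfies
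$$h+\rho_i^\star(\theta)\le U^\theta h\le h+\rho_i^\star(\theta)+\alpha,\tag{4}$$
because $\sigma_iH\le\alpha$. Iterating (4) and using $H/L\le\alpha/4$ gives
$$\rho_i^\star(\theta)-\alpha/4\le V^\theta/L\le\rho_i^\star(\theta)+5\alpha/4.\tag{5}$$

Let $\theta'$ equal $\pi^*_{-i}$ on $\mathcal R$ and $\theta$ elsewhere. Against $\theta'$, playing $\pi_i^*$ from $\mathcal R$ earns nominal gain at least $\rho_i$, since the nominal kernel is admissible. By (4) and F1, $\rho_i^\star(\theta')\ge\rho_i-\alpha$.

For any response, the plays from $s_0$ against $\theta$ and $\theta'$ can be coupled to agree until $\mathcal R$ is visited. Hence $|V^\theta(s_0)-V^{\theta'}(s_0)|\le L\alpha/2$. Applying (5) to both profiles gives $\rho_i^\star(\theta)\ge\rho_i^\star(\theta')-2\alpha$, which proves (3). □

### C.3 Impossibility

**Lemma C.2.** *Let $\mathcal M_\eta$ be obtained from $\mathcal M_0$ by redirecting probability $\eta$ in some deterministic rows. Suppose no output is correct for both games. A learner that succeeds on both uses at least $1/(8\eta)$ samples in expectation on $\mathcal M_0$. If the hypothesis holds for all small $\eta>0$, no learner succeeds on the whole family.*

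*Proof.* A transcript with $m$ samples is at least $(1-\eta)^m\ge1-m\eta$ times as likely under $\mathcal M_\eta$ as under $\mathcal M_0$.

Let $\bar N$ be the expected sample count on $\mathcal M_0$. With probability at least $1/2$, the learner answers correctly there within $4\bar N$ samples. These answers are wrong on $\mathcal M_\eta$, so $\frac12(1-4\bar N\eta)\le\frac14$. This proves the first claim.

For the second, choose a finite $m$ such that a correct answer on $\mathcal M_0$ arrives within $m$ samples with probability at least $2/3$. Then $\frac23(1-m\eta)\le\frac14$, which fails for small $\eta$. □

*Proof of Theorem 4.3.* Let player 1 have the largest radius and player 2 have radius zero. Put $D=\min\{1,\sigma_1H\}$. Any other players receive zero reward.

There are two states. State $o$ is absorbing, with rewards $(1,\frac12)$. State $x$ moves to $o$ with probability $\eta\in[0,\sigma_1]$ and otherwise stays, regardless of the actions. At $x$, one action of player 2, called *help*, gives rewards $(1,0)$. Every other action gives $(1-D,\frac12)$.

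Player 2 has the Bellman solution $(\frac12,0)$. By Lemma C.1, player 1's span is at most $D/\sigma_1\le H$. So $H_{\rm R}\le H$.

Let $y$ be the probability of helping. Player 1's nature can make $x$ absorbing and move probability $\sigma_1$ from $o$ to $x$. Hence player 1's gain is $1-D(1-y)$.

If $\eta>0$, player 2 earns $\frac12$ for every $y$, so $y=1$ is an equilibrium. An $\varepsilon$-good profile needs $D(1-y)\le n\varepsilon$, and thus $y>\frac12$. If $\eta=0$, player 2's gap at $x$ is $y/2$, so an $\varepsilon$-good profile needs $y\le2\varepsilon<\frac12$. Lemma C.2 completes the proof. □

*Proof of Proposition 4.4.* For positive radii, use the budgets of Theorem 4.1 and minimize the certificate value in Appendix B.3. Every exact equilibrium is a certificate, so (1) and (2) show that the output is $\varepsilon$-worst.

For zero radii, use actions $\{0,1\}$. At state $x$ the common reward is $(a_1+a_2)/2$. Play moves to $o$ with probability $\eta$ and otherwise stays. At $o$ the reward is $\frac12$, and play stays under $(0,0)$ and otherwise moves to $x$.

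If the opponent plays 1 at $x$ with probability $y$, a Bellman solution is
$$h(o)=0,\qquad h(x)=\frac{y}{2(1+\eta)},\qquad \rho=\tfrac12+h(x).$$
Hence $H_{\rm R}=1$.

For $\eta>0$, always playing $(0,0)$ is an equilibrium of welfare $\frac12$. An $\varepsilon$-worst profile therefore has $\rho\le\frac12+2\varepsilon$, so $y\le8\varepsilon$. For $\eta=0$, the equilibrium condition at $x$ forces $y\ge1-2\varepsilon$. These are incompatible for $\varepsilon<1/10$, and Lemma C.2 applies. □

## D EXPONENTIAL LOWER BOUNDS

We list rewards after subtracting $\frac12$, so they must lie in $[-\frac12,\frac12]$. Actions are $0$ and $1$. Set $\tau=2000\varepsilon$ and $\varepsilon_0=10^{-12}$; the constants are not optimized.

### D.1 A common reduction

Both constructions have a root $o$ and chain states $1,\dots,L$, with $L+1$ identified with $o$. Call the event "the state is $o$ and $a_1=a_2=0$" *peace*. The constructions share three properties.

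- The reward averaged over players is $60\varepsilon$ at peace and at most zero elsewhere.
- In $\mathcal M_0$, peace keeps the state at $o$. In $\mathcal M_\eta$, peace leaves $o$ with probability $\eta$. All other rows agree.
- Apart from the self-loop at $o$, state $k+1$ is entered only from $k$, and only when $a_1=1$ or $a_2=1$.

Write $x_s,y_s$ for the probabilities that players 1 and 2 choose action 1 at $s$. Call a profile *peaceful* if it has an invariant state–action law $\nu$ with $\nu(\text{peace})\ge19/20$. For any $\varepsilon$-equilibrium and any invariant $\nu$,
$$\rho_i^\star(\pi_{-i})\le u_i(\pi)+\varepsilon\le\nu^\top r_i+\varepsilon.\tag{6}$$

**Lemma D.1.** *Suppose that:*

1. *in both games, every response problem has a bias of span at most $H'\le H$, and $\eta H'\le\varepsilon$;*
2. *$W^\star(\mathcal M_0)\ge60\varepsilon$;*
3. *every peaceful $\varepsilon$-equilibrium of $\mathcal M_\eta$ satisfies $\prod_{k=1}^L\min\{1,x_k+y_k\}\le\eta$.*

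*Then $N^\star\ge1/(8\eta)$.*

*Proof.* Suppose $\pi$ is $\varepsilon$-good in both games. In $\mathcal M_0$, the average of the gains $\rho_i^\star(\pi_{-i})$ is at least $59\varepsilon$. Passing to $\mathcal M_\eta$ changes each response operator, evaluated at its bias, by at most $\eta H'\le\varepsilon$. By F1, the average in $\mathcal M_\eta$ is at least $58\varepsilon$.

By (6), every invariant law $\nu$ in $\mathcal M_\eta$ satisfies $60\varepsilon\,\nu(\text{peace})\ge57\varepsilon$. So $\pi$ is peaceful, and the stationary flow out of $o$ is at least $19\eta/20$. The flow into $o$ from other states is at most
$$\nu(1)\prod_{k=1}^L\min\{1,x_k+y_k\}\le\eta/20 .$$
These flows must be equal, a contradiction. Lemma C.2 now applies. □

### D.2 Proof of Theorem 5.1

**Step 1: specify the game.** Put
$$L=\min\{S-3,\lfloor H/(5\tau)\rfloor\},\qquad Z=\tau L,\qquad B=\max\{1,2Z\},\qquad \eta=3^{-L}.$$
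Then $L\ge11$, $L=\Omega(J)$ and $B\le L/2$. Add two states $b_1,b_2$.

- At $o$, peace pays $60\varepsilon$ to each player, and the leak leads to state 1. Other actions pay zero. They lead to $b_i$ if only player $i$ chooses 1, and to state 1 if both do.
- At $b_i$, player $i$ receives $Z/B$ and the opponent receives $-Z/B$. Play moves to state 1 with probability $1/B$ and otherwise stays.
- At chain state $k$, a player receives $-\tau$ if the opponent chooses 0, and zero otherwise. Action $(0,0)$ leads to state 1. Every other action leads to $k+1$.

Suppose player 1 always chooses 1. A lap from $o$ to $o$ has expected length between $L$ and $2L$. Its expected reward is
$$(1-y_o)Z-\tau\sum_k(1-y_k)=\tau\sum_ky_k-y_oZ .$$
With $\bar x,\bar y$ denoting averages over the chain, the renewal-reward theorem and symmetry give
$$\rho_1^\star\ge\tau(\bar y/2-y_o),\qquad \rho_2^\star\ge\tau(\bar x/2-x_o).\tag{7}$$

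**Step 2: exhibit a good equilibrium.** Let $\psi(k)=-\tau(L+1-k)$ on the chain and $\psi=0$ elsewhere. For every joint action, in both games,
$$r_i+P\psi-\psi\le\begin{cases}60\varepsilon&\text{at }o,\\0&\text{at }b_1,b_2,\\ r_i+\tau&\text{on the chain.}\end{cases}\tag{8}$$
In $\mathcal M_0$, let both players choose 0 at $o$, and choose 1 with probability $60\varepsilon/\tau$ at each chain state. Peace is eventually reached from every state, so both gains equal $60\varepsilon$. A deviator's expected reward at a chain state is $60\varepsilon-\tau$. By (8) and F1, no deviation earns more than $60\varepsilon$.

**Step 3: bound the span.** Fix any stationary opponent in either game. Always choosing 1 connects the states $o,1,\dots,L$. Each $b_j$ either communicates with them or is transient under every response. F5 gives a Bellman solution $(\rho,h)$, and (7) and (8) give $|\rho|\le\tau$.

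For $s,s'\in\{o,1,\dots,L\}$, always choosing 1 leads from $s$ to $s'$ in expected time at most $2L$, with total reward at least $-Z$. Summing the Bellman inequality along this route gives
$$h(s)\ge h(s')-Z-2L\tau=h(s')-3Z .$$
Also $h(b_j)-h(1)=\pm Z-\rho B$, which has absolute value at most $2Z$. So the span is at most $H'=5Z\le H$. Since $L\ge11$, we have $\eta H'=10^4L3^{-L}\varepsilon\le\varepsilon$.

**Step 4: force slow passage.** A peaceful profile has $x_o,y_o\le1/20$. If it is an $\varepsilon$-equilibrium, summing (6) and (7) over the players gives
$$\tau\Big(\frac{\bar x+\bar y}2-\frac1{10}\Big)\le122\varepsilon .$$
Thus $\bar x+\bar y<1/3$. The AM–GM inequality yields $\prod_k(x_k+y_k)\le3^{-L}$. Lemma D.1 gives $N^\star\ge3^L/8$. □

### D.3 Proof of Theorem 5.2

The upper bound is Theorem 4.2. We prove the lower bound.

**Step 1: specify the game.** Put
$$Z=H/8,\qquad L=\min\{S-3,\lfloor Z/(8\tau)\rfloor\},\qquad \eta=(\varepsilon/H)^{L/4}.$$
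Then $L\ge11$, $L=\Omega(J)$, $\tau L\le Z/8$ and $\eta H\le\varepsilon$. Add a lobby $\ell$ and a bonus state $b$.

- At $o$, peace pays $(90\varepsilon,90\varepsilon,0)$, and the leak leads to $\ell$. Other actions pay zero and lead to $\ell$.
- At $\ell$, rewards are zero. Play moves to state 1 with probability $1/L$ and otherwise stays.
- At chain state $k$, rewards are $(\tau a_3,-\tau a_3,0)$. The successor is $\ell$ if $a_1=a_2=0$, is $b$ if $\boldsymbol a=(1,1,0)$, and is $k+1$ otherwise.
- At $b$, rewards are $(\frac18,\frac18,-\frac14)$. Play moves to $\ell$ with probability $1/H$ and otherwise stays.

**Step 2: exhibit a good equilibrium.** In $\mathcal M_0$, let player 3 always choose 0. Let players 1 and 2 choose 0 at $o$, and choose 1 with probability $90\varepsilon/Z\in(0,1)$ on the chain. Peace is eventually reached, so the gains are $(90\varepsilon,90\varepsilon,0)$.

Player 3 never receives a positive reward and so cannot improve. For $i\in\{1,2\}$, the vector $\psi=Z\mathbf 1_{\{b\}}$ satisfies $T_i^{\pi_{-i}}\psi\le\psi+90\varepsilon$. By F1 the profile is an exact equilibrium, with welfare $60\varepsilon$.

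**Step 3: bound the span.** Player 3 can always avoid entering $b$ by choosing 1. Against any opponents, $\rho=0$ and $h=-\frac H4\mathbf 1_{\{b\}}$ solve that player's equation.

Now fix $i\in\{1,2\}$ and any stationary opponents in either game. At each chain state, some own action advances with positive probability, and action 1 leaves $o$. Hence $o,\ell,1,\dots,L$ communicate, while $b$ either joins them or is always transient. F5 gives a solution $(\rho,h)$ with $-\tau\le\rho\le\frac18$.

Normalize $h(\ell)=0$. The equations at $\ell$, $b$ and $o$ give
$$h(1)=\rho L,\qquad h(b)=Z-\rho H\in[0,\tfrac32Z],\qquad h(o)\ge-\rho\ge-Z .$$

We next show $h(o)\le Z/2$. If $\rho>90\varepsilon$, the equation at $o$ forces $h(o)<0$. If $\rho\le90\varepsilon$, then $h(b)\ge Z/2$. Always choosing 1 leads from state 1 to $\{o,b\}$ within $L$ steps, each with $r_i-\rho\ge-2\tau$. Therefore
$$\tau L\ge h(1)\ge\min\{h(o),h(b)\}-2\tau L .$$
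Since $3\tau L<Z/2\le h(b)$, it follows that $h(o)\le3\tau L<Z/2$.

Every policy leaves the chain for $\{o,\ell,b\}$ within $L$ steps. On the chain, $-(\tau+\rho)\le r_i-\rho\le2\tau$. Summing the Bellman equation along a greedy policy first gives
$$h(k)\le\tfrac32Z+2\tau L\le\tfrac74Z .$$
In particular $\rho L\le\frac74Z$. The same sum then gives $h(k)\ge-Z-(\tau+\rho)L\ge-3Z$. Thus $\mathrm{sp}(h)\le5Z\le H$.

**Step 4: force slow passage.** Take a peaceful $\varepsilon$-equilibrium of $\mathcal M_\eta$, with invariant law $\nu$. Let $z_k$ be player 3's probability of choosing 1 at $k$. For player 3, (6) gives $\nu(b)\le4\varepsilon$. For $i\in\{1,2\}$, it then gives
$$\rho_i^\star\le90\varepsilon+\tau/20+\varepsilon/2+\varepsilon\le\tau/10 .$$

Suppose player $i$ always chooses 1. A lap starting at $\ell$ passes through the lobby and the chain, and returns through either $o$ or $b$. Let $q_i$ be the probability that it returns through $b$, so that
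$$1-q_1=\prod_k\big(1-y_k(1-z_k)\big),\qquad 1-q_2=\prod_k\big(1-x_k(1-z_k)\big).$$
The expected lap length is at most $3L+q_iH$. By the renewal-reward theorem, the expected lap reward is at most
$$\frac\tau{10}(3L+q_iH)\le0.3\,\tau L+q_iZ/2 .$$

Each chain state is visited with probability at least $1-q_i$. Player 1's expected lap reward is therefore at least $q_1Z+(1-q_1)\tau\sum_kz_k$. Player 2's is at least $q_2Z-\tau L$. Comparing the bounds gives
$$q_1\le\frac{0.6\,\tau L}Z\le0.075,\qquad q_2\le\frac{2.6\,\tau L}Z\le0.325,\qquad \sum_kz_k\le\frac L3 .$$
Using $t\le-\log(1-t)$, and $-\log(1-q)\le2q$ for $q\le\frac12$, we obtain
$$\sum_k(x_k+y_k)(1-z_k)\le2(q_1+q_2)\le\frac{6.4\,\tau L}{Z}.$$

The set $I=\{k:z_k\le2/3\}$ has at least $L/2$ elements. Hence
$$\frac1{|I|}\sum_{k\in I}(x_k+y_k)\le\frac{38.4\,\tau}Z\le\frac{10^6\varepsilon}H\le\sqrt{\varepsilon/H}.$$
By AM–GM, $\prod_k\min\{1,x_k+y_k\}\le(\varepsilon/H)^{|I|/2}\le\eta$. Lemma D.1, with $H'=H$, gives $N^\star\ge\frac18(H/\varepsilon)^{L/4}$. □
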